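\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\corr}{Corr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{\LARGE\textbf{Optimal control variates for the empirical Moment Generating Function: extremal limits for arbitrary margins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

For bounded variables with regularly varying tails, the exponential control variate is known to reduce the variance of the empirical Moment Generating Function at large arguments only if target and source have the same extreme value index. We show that asymptotic dependence alone suffices once the control is well chosen. We compute the optimal limiting reduction in both the Weibull and Gumbel domains, bound it sharply for arbitrary continuous margins, and attain it with an exactly unbiased estimator that has no tuning parameter.
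\vspace{10pt}

\section{Introduction}\label{sec:intro}

The Moment Generating Function (MGF) of a real random variable $T$ and its empirical version (EMGF) are
\[
M(u)=\E\big[\tilde T(u)\big],\qquad \widehat M_n(u)=\frac1n\sum_{i=1}^n \exp(uT_i),\qquad\text{where }\tilde T(u)=\exp(uT).
\]
As $u$ grows, the sum is carried by a few large observations and its relative variance diverges. If the \emph{target} $T$ is observed together with a cheaper \emph{source} $S$, one may try to remove part of this variance with a control variate \citep[Chapter V]{AG}.

\citet{BMBN} studied the control $\exp(uS)$ as $u\to\infty$. They assume that $T$ and $S$ have finite upper endpoints, negative Extreme Value Indices (EVI) $\gamma^T$ and $\gamma^S$, and jointly regularly varying tails. Their Theorem~1 gives the limit of the variance reduction factor $1-\corr(e^{uT},e^{uS})^2$. The limit is below $1$ if the pair is asymptotically dependent and $\gamma^T=\gamma^S$, and equals $1$ otherwise. Their proof also takes the slowly varying factors of both tails to converge, so a gain is obtained only for asymptotically proportional tails.

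We show that these restrictions come from the choice of control. Let $\rho(u)$ be the largest correlation between $\tilde T(u)$ and a nondecreasing function of $S$. Our main result, Theorem~\ref{th:main}, expresses the limit of $\rho(u)^2$ as the expectation of a power mean of order $\gamma^T$ under the spectral law of the pair. The formula covers the Gumbel domain, hence Gaussian and gamma targets, and does not involve the margin of $S$. Even if $T$ lies in no domain of attraction, all limit points of the optimal factor $1-\rho(u)^2$ lie in
\[
\big[(1-\chi)^2,\;1-\chi^2\big],
\]
where $\chi$ is the tail dependence coefficient, and neither end can be improved. Theorem~\ref{th:exp} treats the controls $\exp(vS)$ with a free argument $v$, and recovers the earlier limit as a special case. Theorem~\ref{th:est} shows that a single reweighting of the sample achieves the optimal factor, without bias, wherever the standardised EMGF is asymptotically normal. By Theorem~\ref{th:lower}, under positive regression dependence no unbiased estimator has a smaller factor, and this range of $u$ cannot be enlarged.

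Several ingredients have antecedents. Maximising a correlation over monotone transformations goes back to \citet{KS}. Tail copulas govern the gain from related variables in EVI estimation \citep{AE}, and \citet{BS} optimise a tail dependence coefficient over homogeneous predictors. The operator that we attach to a tail copula is the substochastic operator of \citet{SS}. For the mean of a fixed outcome, \citet{VV} show that isotonic calibration achieves the smallest limiting variance among monotone transformations of a score. Here the outcome changes with $u$ and concentrates on ever rarer events, so we need a bound that is uniform over distributions. Our estimator applies the empty-stratum correction of \citet{DHS} to rank strata of growing size. The fluctuations of the plain EMGF when $u$ grows with $n$ are studied by \citet{BBM}.

Section~\ref{sec:cv} defines the estimators and Section~\ref{sec:asymp} states the results. Section~\ref{sec:example} evaluates them for the Gumbel copula, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

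\section{Variance reduction with monotone control variates}\label{sec:cv}

Throughout, $T$ and $S$ have continuous distribution functions $F^T$ and $F^S$, and $u>0$ satisfies $M(2u)<\infty$. We observe $n\ge2$ i.i.d.\ copies $(T_i,S_i)$ of $(T,S)$ and $m\ge1$ further independent copies $S_{n+1},\dots,S_{n+m}$ of $S$. Put $N=n+m$ and $r=m/N$. A known source distribution corresponds to $r\to1$.

\begin{defin}[Monotone control variates MGF estimator]\label{def:mcv}
For a nondecreasing function $h:\mathbb R\to[-\infty,\infty]$ with $\E[h(S)^2]<\infty$, let
\[
\widehat M_n^{h}(u)=\widehat M_n(u)+\frac1N\sum_{i=1}^N h(S_i)-\frac1n\sum_{i=1}^n h(S_i).
\]
The optimal correlation is $\rho(u)=\sup_h\corr\big(\tilde T(u),h(S)\big)$, where the correlation with a constant is $0$.
\end{defin}

The choice $h(s)=we^{us}$ gives the approximate control variates estimator of \citet{BMBN}. Each $\widehat M^h_n(u)$ is unbiased, and $n\var\widehat M^h_n(u)=(1-r)\var\tilde T(u)+r\var(\tilde T(u)-h(S))$. Therefore
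\begin{equation}\label{eq:oracle}
\inf_h\frac{\var\widehat M^h_n(u)}{\var\widehat M_n(u)}=1-r\rho(u)^2 .
\end{equation}

The best $h$ depends on $u$ and on the unknown law of $(T,S)$. Fitting it by a step function leads to post-stratification. We use narrow strata for the largest source values, where $h$ varies most, and wider strata further down.

\begin{defin}[Rank-stratified MGF estimator]\label{def:rs}
Let $q=\lceil N/n\rceil$ and let $J$ be the largest integer with $qJ(J+1)/2\le N$. Sort $S_1,\dots,S_N$ in decreasing order and cut the list into $J$ consecutive strata, of sizes $N_j=jq$ for $j<J$ and $N_J=N-qJ(J-1)/2$. Let $j(i)$ be the stratum of $S_i$ and $n_j=\#\{i\le n:j(i)=j\}$. Set
\[
\widehat M^{RS}_n(u)=\sum_{i=1}^n\frac{N_{j(i)}}{N\,\pi_{j(i)}\,n_{j(i)}}\exp(uT_i),
\qquad \pi_j=1-\binom{N-N_j}{n}\Big/\binom Nn .
\]
\end{defin}

Here $\pi_j=\Prob(n_j\ge1)$. The weights are positive, depend only on the source ranks, and are the same for all $u$.

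\section{Extremal behaviour of optimal MGF control variate estimates}\label{sec:asymp}

Let $u_*=\sup\{u:M(2u)<\infty\}\in(0,\infty]$. If $u_*$ is finite we assume that $M(2u_*)=\infty$, as is the case for gamma laws. Otherwise the relative variance of $\tilde T(u)$ would stay bounded and there would be no extreme regime. All limits in $u$ are taken as $u\uparrow u_*$.

Put $X=1-F^T(T)$ and $Y=1-F^S(S)$, which are uniform on $(0,1)$, and let $C(x,y)=\Prob(X\le x,Y\le y)$ for $x,y>0$. Let $\chi_-$ and $\chi_+$ be the lower and upper limits of $C(t,t)/t$ as $t\downarrow0$. The pair has a \emph{tail copula} if
\begin{equation}\label{eq:tc}
R(x,y)=\lim_{t\downarrow0}C(tx,ty)/t\quad\text{exists for all }x,y>0 .
\end{equation}
This is multivariate regular variation after standardising the margins. By the spectral representation \citep[Section 6.1]{dHF}, there are random variables $A,B\ge0$ with
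\[
R(x,y)=\E\min(xA,yB),\qquad \E A=\E B=1,
\]
and every such function is the tail copula of an extreme value copula. We write
\[
\chi=\E\min(A,B),\qquad H=\E\sqrt{AB}.
\]
Asymptotic dependence means that $\chi>0$.

Some statements use a marginal condition. Let $Q_T(x)=\inf\{t:F^T(t)\ge1-x\}$ and let $t^*$ be the upper endpoint of $T$. We say that $T$ has \emph{index} $\gamma^T\in[-\infty,0)$ if $t^*<\infty$ and
\begin{equation}\label{eq:weibull}
p_T(u):=\Prob(T>t^*-1/u)=u^{1/\gamma^T}L_T(u)
\end{equation}
with $L_T$ slowly varying at infinity. We do not require $L_T$ to converge, and $\gamma^T=-\infty$ means that $p_T$ is itself slowly varying. We say that $T$ has index $\gamma^T=0$ if, for some positive measurable function $a_T$,
\begin{equation}\label{eq:gumbel}
\lim_{x\downarrow0}\frac{Q_T(\lambda x)-Q_T(x)}{a_T(x)}=-\log\lambda\qquad\text{for all }\lambda>0 .
\end{equation}
Condition \eqref{eq:weibull} with finite $\gamma^T$ characterises the Weibull domain, and \eqref{eq:gumbel} characterises the Gumbel domain \citep[Theorems 1.1.6 and 1.2.1]{dHF}. In the Fr\'echet domain the MGF is infinite for $u>0$, so all relevant domains of attraction are covered.

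\subsection{Extremal optimal correlation}

For $a,b>0$, denote the power mean of order $\gamma\in[-\infty,0]$ by
\[
\Lambda_\gamma(a,b)=\Big(\frac{a^\gamma+b^\gamma}{2}\Big)^{1/\gamma},\qquad \Lambda_0(a,b)=\sqrt{ab},\qquad\Lambda_{-\infty}(a,b)=\min(a,b),
\]
and set $\Lambda_\gamma(a,b)=0$ if $ab=0$. With $(A',B')$ an independent copy of $(A,B)$, define
\[
\Psi(\gamma)=\E\,\Lambda_\gamma(AB',A'B).
\]

\begin{theorem}\label{th:main}
Let the margin of $S$ be any continuous distribution.
\begin{enumerate}
\item[(i)] If \eqref{eq:tc} holds and $T$ has index $\gamma^T\in[-\infty,0]$, the optimal variance reduction factor satisfies
\begin{equation}\label{eq:main}
\lim_{u\uparrow u_*}\big(1-\rho(u)^2\big)=1-\Psi(\gamma^T).
\end{equation}
\item[(ii)] If \eqref{eq:tc} holds, then, whether or not $T$ has an index,
\[
\chi^2\le\Psi(-\infty)\le\liminf_{u\uparrow u_*}\rho(u)^2\le\limsup_{u\uparrow u_*}\rho(u)^2\le\Psi(0)=H^2\le\chi(2-\chi).
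\]
For each tail copula, $\Psi(-\infty)$ and $\Psi(0)$ both occur as limits. For each $\chi\in[0,1]$, so do $\chi^2$ and $\chi(2-\chi)$.
\item[(iii)] Without \eqref{eq:tc}, one still has $\chi_-^2\le\liminf\rho(u)^2\le\limsup\rho(u)^2\le4\chi_+$.
\end{enumerate}
\end{theorem}

See Section~\ref{sec:proof_main} for the proof. Under \eqref{eq:tc}, a monotone control removes a non-vanishing share of the variance if and only if $\chi>0$. Endpoints and indices need not match, and $S$ need not have an MGF. Since power means increase with their order, $\Psi$ is nondecreasing. For a given tail copula, targets in the Gumbel domain therefore gain the most, and they all share the same limit.

\subsection{Extremal correlation of exponential controls}

In this subsection only, we assume that the MGF of $S$ satisfies the same condition as $M$, with $v_*$ in place of $u_*$. We define $Q_S$, $p_S$ and $\gamma^S$ as for $T$. The functions
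\[
\psi_\gamma(x)=\frac{\exp(-x^{-\gamma})}{\sqrt{2^{1/\gamma}\,\Gamma(1-1/\gamma)}}\quad(-\infty<\gamma<0),\qquad\psi_{-\infty}=\one_{(0,1]},
\]
have norm one in $L^2(0,\infty)$. Here and below, an expression $\psi(z/0)$ is read as $0$.

\begin{theorem}\label{th:exp}
Assume \eqref{eq:tc} and let $T$ and $S$ have indices $\gamma^T,\gamma^S\in[-\infty,0]$. Let $u\uparrow u_*$ and $v\uparrow v_*$ along any sequences.
\begin{enumerate}
\item[(i)] Suppose that both indices are negative and $p_S(v)/p_T(u)\to c\in[0,\infty]$. If $c\in\{0,\infty\}$, then $\corr(e^{uT},e^{vS})\to0$. Otherwise
\begin{equation}\label{eq:exp}
\corr\big(e^{uT},e^{vS}\big)\longrightarrow\frac1{\sqrt c}\,\E\int_0^\infty\psi_{\gamma^T}\Big(\frac zA\Big)\psi_{\gamma^S}\Big(\frac z{cB}\Big)dz ,
\end{equation}
and this limit is positive if and only if $\chi>0$.
\item[(ii)] If $\gamma^T=\gamma^S=\gamma\in(-\infty,0)$, the limit \eqref{eq:exp} equals $c^{-1/2}\E\Lambda_\gamma(A,cB)$. Its square is strictly less than $\Psi(\gamma)$ unless $A=cB$ almost surely on $\{AB>0\}$.
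\item[(iii)] If at least one index is zero, then
\[
\corr\big(e^{uT},e^{vS}\big)=H\corr\big(e^{uQ_T(X)},e^{vQ_S(X)}\big)+o(1).
\]
If exactly one index is zero, both correlations tend to $0$.
\end{enumerate}
\end{theorem}

See Section~\ref{sec:proof_exp} for the proof. Taking $v=u$ gives the dichotomy of \citet[Theorem 1]{BMBN}. Unequal negative indices force $c\in\{0,\infty\}$. Equal indices with $L_T\to c_T$ and $L_S\to c_S$ give $c=c_S/c_T$, and (ii) is then their limit written in terms of $(A,B)$. Equal indices alone are not enough, since the gain also vanishes when $L_S/L_T\to0$.

Within the Weibull domain, a mismatch is repaired by choosing $v$ so that $p_S(v)=p_T(u)$. Across domains, no choice of $v\uparrow v_*$ repairs it. Part (ii) shows that the exponential control is usually suboptimal even when the indices agree.

\subsection{Attaining the optimal variance}

The share of the second moment of $\tilde T(u)$ that lies beyond the typical sample maximum is
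\[
\delta_n(u)=\frac{\E\big[e^{2uT}\one\{T>Q_T(1/n)\}\big]}{M(2u)} .
\]

\begin{theorem}\label{th:est}
There is a universal constant $C_0$ with the following property. For every law of $(T,S)$ with continuous margins, all $n\ge2$, $m\ge1$ and all $u>0$ with $M(2u)<\infty$, the estimator $\widehat M^{RS}_n(u)$ is unbiased and
\begin{equation}\label{eq:finite}
\frac{\var\widehat M^{RS}_n(u)}{\var\widehat M_n(u)}\le1-r\rho(u)^2+C_0\,\frac{M(2u)}{M(2u)-M(u)^2}\,\delta_n(u)^{1/4}.
\end{equation}
For a fixed law and $u_n\uparrow u_*$, the last term tends to $0$ if and only if $\delta_n(u_n)\to0$. This holds if and only if $\widehat M_n(u_n)$, standardised by its mean and standard deviation, converges in law to $\mathcal N(0,1)$.
\end{theorem}

See Section~\ref{sec:proof_est} for the proof. Under \eqref{eq:weibull}, the condition $\delta_n(u_n)\to0$ is equivalent to $np_T(u_n)\to\infty$. For a standard normal target it is equivalent to $\sqrt{2\log n}-2u_n\to\infty$.

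For the converse, call a law \emph{stochastically increasing} if $\Prob(T>t\mid S=s)$ is nondecreasing in $s$ for every $t$. All bivariate extreme value copulas have this property \citep{GG}, so it is compatible with every tail copula. Call an estimator $\widehat M$ of $M(u)$ \emph{unbiased} if it is so under every law with continuous margins and $M(2u)<\infty$. Its excess over \eqref{eq:oracle} under a law $P$ is
\[
\Delta_P(\widehat M)=\frac{\var_P\widehat M}{\var_P\widehat M_n(u)}-\big(1-r\rho_P(u)^2\big).
\]

\begin{theorem}\label{th:lower}
Let the law $P$ of $(T,S)$ be stochastically increasing.
\begin{enumerate}
\item[(i)] Every unbiased estimator satisfies $\Delta_P(\widehat M)\ge0$.
\item[(ii)] Assume \eqref{eq:tc} with $\chi>0$. Let $u_n\uparrow u_*$, with $\liminf\delta_n(u_n)>0$ and $\liminf r>0$. There are stochastically increasing laws $P_n$, with the same margins and tail copula as $P$, such that all unbiased estimators $\widehat M^{(n)}$ of $M(u_n)$ satisfy
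\[
\liminf_{n\to\infty}\max\big\{\Delta_P(\widehat M^{(n)}),\Delta_{P_n}(\widehat M^{(n)})\big\}>0 .
\]
\end{enumerate}
\end{theorem}

See Section~\ref{sec:proof_lower} for the proof. Part (i) is the familiar efficiency bound of semi-supervised mean estimation \citep[cf.][]{ZBC}, in its form for unbiased estimators. Together with Theorems~\ref{th:main} and~\ref{th:est} it gives the following conclusion. If the law is stochastically increasing, the hypotheses of Theorem~\ref{th:main}(i) hold, $u_n\uparrow u_*$ and $\delta_n(u_n)\to0$, then
\[
\frac{\var\widehat M^{RS}_n(u_n)}{\var\widehat M_n(u_n)}=1-\frac{m}{n+m}\Psi(\gamma^T)+o(1),
\]
and no unbiased estimator does asymptotically better. Part (ii) shows that the condition on $\delta_n$ cannot be dropped from a guarantee that is uniform over copulas.

\section{Worked example}\label{sec:example}

The simulations of \citet{BMBN} use the Gumbel copula, which is an extreme value copula. For a parameter $\theta>1$ its tail copula is $R(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$. One can take $A$ and $B$ to be independent Fr\'echet variables with shape $\theta$ and mean one. This gives
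\[
\Psi(0)=\frac{\Gamma(1-1/(2\theta))^4}{\Gamma(1-1/\theta)^2},\qquad
\Psi(-\infty)=\int_0^\infty\big(\partial_yR(1,y)\big)^2dy=2-\frac{\Gamma(1-1/\theta)\,\Gamma(2-1/\theta)}{\Gamma(2-2/\theta)} .
\]
At their value $\theta=3$, these are approximately $0.8854$ and $0.6311$. Whatever the margins, the optimal control thus removes at least $63\%$ of the variance in the limit when the source distribution is known. Table~\ref{tab:gumbel} compares it with the exponential control.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Target & Source & Control $e^{uS}$ & Optimal control\\
\hline
Weibull domain & Weibull domain, $\gamma^S\ne\gamma^T$ & $1$ & in $[0.114,\,0.369]$\\
$\mathcal N(0,1)$ & uniform & $1$ & $0.115$\\
$\mathcal N(0,1)$ & $\mathcal N(0,4)$ & $1$ & $0.115$\\
$\mathcal N(0,1)$ & $\mathcal N(0,1)$ & $0.115$ & $0.115$\\
exponential & Pareto & not integrable & $0.115$\\
\hline
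\end{tabular}
\caption{\textbf{Limiting variance reduction factors for the Gumbel copula with $\theta=3$.} The entries follow from Theorems~\ref{th:main} and~\ref{th:exp}. A factor of $1$ means no gain.}
\label{tab:gumbel}
\end{table}

\section{Discussion}\label{sec:discussion}

The tail copula decides whether a monotone control is useful at extreme arguments. The target margin only places the gain within $[\Psi(-\infty),\Psi(0)]$, and the source margin plays no role. The gain can be achieved without estimating an index, an endpoint or a coefficient. Negative arguments are handled by applying the results to $(-T,-S)$.

Monotonicity cannot simply be removed from Theorem~\ref{th:main}. If $T=-S$, then $\chi=0$ although a decreasing function of $S$ is a perfect control. For laws that are not stochastically increasing, our lower bounds on the gain remain valid, but other controls may do better. We have not tried to optimise the exponent $1/4$ in \eqref{eq:finite}, and we do not treat several sources.

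\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

Norms and inner products are those of $L^2(0,\infty)$, and $\mathcal D$ is the cone of nonnegative nonincreasing functions in this space. The dilations $D_cf=c^{-1/2}f(\cdot/c)$, $c>0$, form a strongly continuous commutative group of unitary operators. They tend weakly to $0$ as $c\to0$ or $c\to\infty$, as one checks on functions with compact support in $(0,\infty)$. Put
\[
f_u(x)=\frac{\exp(uQ_T(x))}{\sqrt{M(2u)}}\,\one_{(0,1)}(x),\qquad Z=f_u(X),\qquad\sigma^2=\var Z .
\]
Then $f_u\in\mathcal D$, $\|f_u\|=1$, and $Z=\tilde T(u)/\sqrt{M(2u)}$ almost surely. Up to null sets, the nondecreasing functions of $S$ are exactly the nonincreasing functions of $Y$.

\subsection{Asymptotic shape of $\exp(uT)$}

For $a,b\ge0$, let $I_u(a,b)=\int_0^\infty f_u(z/a)f_u(z/b)\,dz$. For $ab>0$ this equals $\sqrt{ab}\,\langle D_af_u,D_bf_u\rangle$.

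\begin{lemma}\label{lem:shape}
As $u\uparrow u_*$, the following hold.
\begin{enumerate}
\item[(a)] $\|f_u\one_{(a,\infty)}\|\to0$ for every $a>0$. Hence $\E Z\to0$ and $\sigma\to1$.
\item[(b)] If $T$ has index $\gamma<0$, then $\|f_u-D_{p_T(u)}\psi_\gamma\|\to0$.
\item[(c)] If $T$ has index $0$, then $\|D_cf_u-f_u\|\to0$ for every $c>0$.
\item[(d)] Always $\min(a,b)\le I_u(a,b)\le\sqrt{ab}$. If $T$ has index $\gamma$, then $I_u(a,b)\to\Lambda_\gamma(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a<1$, we have $\int_a^1f_u^2\le e^{2uQ_T(a)}/M(2u)$. If $u_*<\infty$, the numerator is bounded and the denominator diverges by Fatou's lemma. If $u_*=\infty$, use $M(2u)\ge(a/2)e^{2uQ_T(a/2)}$ and $Q_T(a/2)>Q_T(a)$, which follows from the continuity of $F^T$. Finally, $\E Z\le\sqrt a+\|f_u\one_{(a,\infty)}\|$ for every $a$.

(b) Let $\alpha=-1/\gamma\in[0,\infty)$ and $p=p_T(u)$. Define $\varphi_u(x)=\exp\{u(Q_T(px)-t^*)\}$ for $x<1/p$, and $\varphi_u(x)=0$ otherwise. For every $t>0$,
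\[
\operatorname{Leb}\{\varphi_u>e^{-t}\}=p_T(u/t)/p_T(u)\longrightarrow t^\alpha .
\]
Since $\varphi_u$ is nonincreasing with values in $[0,1]$, it converges almost everywhere to $\varphi(x)=\exp(-x^{1/\alpha})$ if $\alpha>0$, and to $\varphi=\one_{(0,1]}$ if $\alpha=0$.

Karamata's theorem \citep[Theorem 1.7.1$'$]{BGT} states that $\E e^{-uV}\sim\Gamma(1+\alpha)\Prob(V\le1/u)$ when the distribution function of $V\ge0$ is regularly varying at $0$ with index $\alpha\ge0$. Hence
\[
\|\varphi_u\|^2=\E\big[e^{-2u(t^*-T)}\big]/p\longrightarrow2^{-\alpha}\Gamma(1+\alpha)=\|\varphi\|^2 .
\]
Almost everywhere convergence and convergence of the norms give $\varphi_u\to\varphi$ in $L^2$. It remains to note that $f_u=D_p\varphi_u/\|\varphi_u\|$ and $\psi_\gamma=\varphi/\|\varphi\|$.

(c) Let $\xi_u$ be a random variable with density $f_u^2$. By (a), $\xi_u\to0$ in probability. For fixed $\lambda>0$, $\lambda\neq1$, put
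\[
\ell_\lambda=\lambda f_u(\lambda\xi_u)^2/f_u(\xi_u)^2,\qquad\kappa_u=2u\,a_T(\xi_u).
\]
Then $\E\ell_\lambda\le\|D_{1/\lambda}f_u\|^2=1$. With probability tending to one, $\lambda\xi_u<1$, and then \eqref{eq:gumbel} gives
\begin{equation}\label{eq:loglik}
\log\ell_\lambda=\log\lambda+2u\big(Q_T(\lambda\xi_u)-Q_T(\xi_u)\big)=(\log\lambda)\big\{1-\kappa_u(1+o_{\Prob}(1))\big\}.
\end{equation}
Fix $\eta\in(0,1/2)$ and $\lambda>1$. Outside an event of vanishing probability, $\kappa_u\le1-2\eta$ implies $\ell_\lambda\ge\lambda^\eta$, and $\kappa_u\ge1+2\eta$ implies $\ell_{1/\lambda}\ge\lambda^\eta$. By Markov's inequality,
\[
\limsup_{u\uparrow u_*}\Prob(|\kappa_u-1|\ge2\eta)\le2\lambda^{-\eta}.
\]
Letting $\lambda\to\infty$ shows that $\kappa_u\to1$ in probability. By \eqref{eq:loglik}, $\ell_\lambda\to1$ in probability for every $\lambda$. As $\sqrt{\ell_\lambda}$ has second moment at most $1$, it is uniformly integrable. Thus $\langle D_{1/\lambda}f_u,f_u\rangle=\E\sqrt{\ell_\lambda}\to1$, which is (c).

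(d) We may assume $ab>0$. The lower bound holds because $f_u(z/a)$ is nondecreasing in $a$, and the upper bound is the Cauchy--Schwarz inequality. For $\gamma=0$ the limit follows from (c). For $\gamma<0$, part (b) gives $I_u(a,b)\to\int\psi_\gamma(z/a)\psi_\gamma(z/b)\,dz$. This is $\min(a,b)$ if $\gamma=-\infty$. For finite $\gamma$ it is $\Lambda_\gamma(a,b)$, because
\[
\int_0^\infty\exp\{-z^{-\gamma}(a^\gamma+b^\gamma)\}\,dz=\Gamma(1-1/\gamma)\,(a^\gamma+b^\gamma)^{1/\gamma}.\qedhere
\]
\end{proof}

\subsection{Asymptotic equivalent of $\E[f_u(X)g(Y)]$, uniformly in $g$}

The left-continuous version of $f\in\mathcal D$ can be written as $f(x)=\mu_f([x,\infty))$ for a $\sigma$-finite measure $\mu_f$ on $(0,\infty)$. For $f,g\in\mathcal D$ and $a,b\ge0$, Tonelli's theorem and the Cauchy--Schwarz inequality give
\begin{align}
\E[f(X)g(Y)]&=\iint C(x,y)\,\mu_f(dx)\mu_g(dy),\label{eq:layer}\\
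\iint\min(ax,by)\,\mu_f(dx)\mu_g(dy)&=\int_0^\infty f(z/a)g(z/b)\,dz\le\sqrt{ab}\,\|f\|\|g\|.\label{eq:min}
\end{align}

\begin{lemma}\label{lem:compare}
Let $\varepsilon,t_0\in(0,1)$. Let $R_0$ be measurable with $0\le R_0(x,y)\le\min(x,y)$, and suppose that $|C-R_0|(x,y)\le\varepsilon\max(x,y)$ on $(0,t_0]^2$. Then
\[
\limsup_{u\uparrow u_*}\ \sup_{g\in\mathcal D,\ \|g\|\le1}\Big|\E[f_u(X)g(Y)]-\iint R_0\,d\mu_{f_u}d\mu_g\Big|\le2\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Both $C$ and $R_0$ lie between $0$ and $\min(x,y)$, so $|C-R_0|\le\min(x,y)$. Let $a=\varepsilon t_0$. For $x\le a$ and every $y>0$,
\begin{equation}\label{eq:envelope}
|C-R_0|(x,y)\le\min(x,\varepsilon y)+\min(\varepsilon x,y).
\end{equation}
Indeed, for $y\le t_0$ the left side is at most $\min\{x,y,\varepsilon\max(x,y)\}$, and for $y>t_0$ it is at most $x=\min(x,\varepsilon y)$.

By \eqref{eq:envelope} and \eqref{eq:min}, the integral of $|C-R_0|$ against $\mu_{f_u}\otimes\mu_g$ over $\{x\le a\}$ is at most $2\sqrt\varepsilon$. The restriction of $\mu_{f_u}$ to $(a,\infty)$ is the measure associated with $\bar f_u=\min\{f_u,f_u(a+)\}$. So \eqref{eq:min} bounds the integral over $\{x>a\}$ by $\|\bar f_u\|$. By monotonicity, $\|\bar f_u\|^2\le2\int_{a/2}^\infty f_u^2$, which tends to $0$ by Lemma~\ref{lem:shape}(a). Now apply \eqref{eq:layer}.
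\end{proof}

Assume \eqref{eq:tc} for the rest of this subsection, and define
\[
Kf(y)=\E\big[Bf(yB/A);\,AB>0\big],\qquad\text{that is,}\qquad K=\E\big[\sqrt{AB}\,D_{A/B};\,AB>0\big].
\]
The operator $K$ has norm at most $H\le1$, commutes with dilations, and maps $\mathcal D$ into $\mathcal D$. For $f,g\in\mathcal D$, the substitution $z=yB$ and \eqref{eq:min} give
\begin{equation}\label{eq:Kform}
\langle Kf,g\rangle=\E\int_0^\infty f(z/A)g(z/B)\,dz=\iint R\,d\mu_fd\mu_g .
\end{equation}
Writing $(Kf_u)^2$ as an expectation over two independent copies and substituting $z=yBB'$ gives
\begin{equation}\label{eq:Knorm}
\|Kf_u\|^2=\E\,I_u(AB',A'B).
\end{equation}

The functions $C(tx,ty)/t$ are $1$-Lipschitz in each variable, so the convergence in \eqref{eq:tc} is uniform on $(0,1]^2$. Since $R$ is homogeneous, it follows that $|C-R|(x,y)=o(\max(x,y))$ at the origin. Lemma~\ref{lem:compare} therefore applies to $R_0=R$ with every $\varepsilon$, and yields
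\begin{equation}\label{eq:uniform}
\sup_{g\in\mathcal D,\ \|g\|\le1}\big|\E[f_u(X)g(Y)]-\langle Kf_u,g\rangle\big|\longrightarrow0 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}: limit of the optimal correlation}\label{sec:proof_main}

Nonincreasing functions are stable under adding constants and under multiplying by nonnegative constants. Hence
\begin{equation}\label{eq:proj}
(1-\rho(u)^2)\sigma^2=\inf_g\E\big[(Z-g(Y))^2\big],
\end{equation}
where $g$ ranges over the nonincreasing functions in $L^2(0,1)$. Since $Z\ge0$, replacing $g$ by its positive part does not increase the error. We may thus take $g\in\mathcal D$, extended by zero beyond $1$. Optimising its scale shows that the infimum is $1-s(u)^2$, where
\[
s(u)=\sup_{g\in\mathcal D,\ \|g\|\le1}\E[f_u(X)g(Y)].
\]
By Lemma~\ref{lem:shape}(a), $\rho(u)^2=s(u)^2+o(1)$.

\emph{Parts (i) and (ii).} Because $Kf_u\in\mathcal D$, the supremum of $\langle Kf_u,g\rangle$ over $g\in\mathcal D$ with $\|g\|\le1$ is $\|Kf_u\|$. So \eqref{eq:uniform} and \eqref{eq:Knorm} give, for any margins,
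\[
\rho(u)^2=\E\,I_u(AB',A'B)+o(1).
\]
By Lemma~\ref{lem:shape}(d), the expectation lies between $\Psi(-\infty)$ and $\Psi(0)=\E\sqrt{ABA'B'}=H^2$. If $T$ has an index, it tends to $\Psi(\gamma^T)$ by dominated convergence. This proves (i) and the inner bounds of (ii). The outer bounds follow from
\[
\min(AB',A'B)\ge\min(A,B)\min(A',B'),\qquad H^2\le\E\min(A,B)\;\E\max(A,B)=\chi(2-\chi).
\]

By (i), the limit is $\Psi(0)$ for a Gaussian target. It is $\Psi(-\infty)$ for a target with $\Prob(t^*-T\le t)=1/(1-\log t)$ on $(0,1]$. If $(A,B)$ equals $(1,1)$ with probability $\chi$, and $(2,0)$ or $(0,2)$ with probability $(1-\chi)/2$ each, then $\Psi\equiv\chi^2$. If $(A,B)$ equals $(\chi,2-\chi)$ or $(2-\chi,\chi)$ with probability $1/2$ each, then $\Psi(0)=\chi(2-\chi)$. Both laws have $\E\min(A,B)=\chi$.

\emph{Part (iii).} Let $0\le\beta<\chi_-$, and choose $t_0$ with $C(t,t)\ge\beta t$ for $t\le t_0$. Then $C(x,y)\ge\beta\min(x,y)$ on $(0,t_0]^2$. For $a\le t_0$ and $f^a=f_u\one_{(0,a]}$, relations \eqref{eq:layer} and \eqref{eq:min} give
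\begin{equation}\label{eq:diag}
\E[f_u(X)f^a(Y)]\ge\E[f^a(X)f^a(Y)]\ge\beta\|f^a\|^2 .
\end{equation}
Taking $a=t_0$ and using Lemma~\ref{lem:shape}(a), we get $\liminf s(u)\ge\beta$. Next, if $\chi_+<\varepsilon<1$, then $C(x,y)\le\varepsilon\max(x,y)$ near the origin, and Lemma~\ref{lem:compare} with $R_0=0$ gives $\limsup s(u)\le2\sqrt\varepsilon$. Let $\beta\uparrow\chi_-$ and $\varepsilon\downarrow\chi_+$. The lower bound is trivial if $\chi_-=0$, and the upper bound is trivial if $\chi_+=1$. \qed

\subsection{Proof of Theorem~\ref{th:exp}: limit of the correlation between $e^{uT}$ and $e^{vS}$}\label{sec:proof_exp}

Define $g_v$ from $S$ as $f_u$ was defined from $T$. Lemma~\ref{lem:shape}(a), applied to both variables, and \eqref{eq:uniform} give
\begin{equation}\label{eq:twocorr}
\corr(e^{uT},e^{vS})=\langle Kf_u,g_v\rangle+o(1),\qquad
\corr\big(e^{uQ_T(X)},e^{vQ_S(X)}\big)=\langle f_u,g_v\rangle+o(1).
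\end{equation}

(i) By Lemma~\ref{lem:shape}(b), and since $K$ commutes with dilations,
\[
\langle Kf_u,g_v\rangle=\big\langle K\psi_{\gamma^T},D_{p_S(v)/p_T(u)}\psi_{\gamma^S}\big\rangle+o(1).
\]
This tends to $0$ if $c\in\{0,\infty\}$. Otherwise it tends to $\langle K\psi_{\gamma^T},D_c\psi_{\gamma^S}\rangle$, which is \eqref{eq:exp} by \eqref{eq:Kform}. The integral in \eqref{eq:exp} is positive exactly on $\{AB>0\}$, and this event has positive probability exactly when $\chi>0$.

(ii) The formula is the integral computed in Lemma~\ref{lem:shape}(d). We have $\|K\psi_\gamma\|^2=\Psi(\gamma)$, so the squared limit is at most $\Psi(\gamma)$, with equality only if $K\psi_\gamma$ is a multiple of $D_c\psi_\gamma$. In the variable $t=y^{-\gamma}$, this says that
\[
t\longmapsto\E\big[B\exp\{-t(B/A)^{-\gamma}\};\,AB>0\big]
\]
is a multiple of $\exp(-tc^{\gamma})$. By uniqueness of Laplace transforms, $B/A=1/c$ almost surely on $\{AB>0\}$.

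(iii) By symmetry, assume $\gamma^T=0$. Lemma~\ref{lem:shape}(c) and dominated convergence give
\[
\|Kf_u-Hf_u\|\le\E\big[\sqrt{AB}\,\|D_{A/B}f_u-f_u\|;\,AB>0\big]\longrightarrow0 .
\]
With \eqref{eq:twocorr}, this proves the first claim. If $\gamma^S<0$, then $\langle f_u,g_v\rangle=\langle D_{1/p_S(v)}f_u,\psi_{\gamma^S}\rangle+o(1)$. By Lemma~\ref{lem:shape}(c), every weak limit point of the bounded sequence $D_{1/p_S(v)}f_u$ is fixed by all dilations, and is therefore zero. Hence $\langle f_u,g_v\rangle\to0$. \qed

\subsection{Proof of Theorem~\ref{th:est}: variance of the rank-stratified estimator}\label{sec:proof_est}

Complete the data with unobserved $T_{n+1},\dots,T_N$, so that the $N$ pairs are i.i.d. Put $Z_i=f_u(X_i)$, $\widehat Z=\widehat M^{RS}_n(u)/\sqrt{M(2u)}$ and $\delta=\delta_n(u)=\int_0^{1/n}f_u^2\in(0,1]$. Let $w_j=N_j/N$ and $\lambda_j=nw_j$. By construction,
\[
2\le q\le2N/n,\qquad jq\le N_j\le3jq,\qquad\lambda_j\ge j,\qquad1-\pi_j\le(1-w_j)^n\le e^{-\lambda_j}.
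\]
For $z\in\mathbb R^N$, let $\bar z_j$ and $V_j(z)$ be the mean and the variance, with divisor $N_j$, of its entries in stratum $j$. Set
\[
W(z)=\sum_jw_jV_j(z),\qquad\Omega(z)=\sum_j\frac{w_j}{j}\big(V_j(z)+\bar z_j^2\big)=\frac1N\sum_{i=1}^N\frac{z_i^2}{j(i)} .
\]
We write $\mathbf Z=(Z_1,\dots,Z_N)$. The constants $C_0$ and $C_1$ below are universal.

\emph{Step 1: conditional mean and variance.} Let $\mathcal P$ be the list of the $N$ pairs, sorted by decreasing $S$. Given $\mathcal P$, the positions of the first $n$ pairs form a simple random sample without replacement. Given also $(n_j)_j$, the samples within the strata are independent simple random samples. Thus
\[
\E[\widehat Z\mid\mathcal P,(n_j)_j]=\sum_jw_j\bar Z_j\frac{\one\{n_j\ge1\}}{\pi_j},\qquad\E[\widehat Z\mid\mathcal P]=\frac1N\sum_{i=1}^NZ_i .
\]
This proves unbiasedness, and gives
\begin{equation}\label{eq:total}
n\var\widehat Z=(1-r)\sigma^2+n\,\E\var(\widehat Z\mid\mathcal P).
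\end{equation}
A sample that avoids one stratum is no more likely to avoid another, so the indicators $\one\{n_j\ge1\}$ have nonpositive pairwise covariances. Since $\bar Z_j\ge0$,
\[
n\var(\widehat Z\mid\mathcal P)\le\sum_jw_jV_j(\mathbf Z)\frac{N_j}{(N_j-1)\pi_j^2}\,\lambda_j\E\Big[\frac1{n_j}-\frac1{N_j};\,n_j\ge1\Big]+\sum_jw_j\bar Z_j^2\,\lambda_j\frac{1-\pi_j}{\pi_j}.
\]
For $k\ge1$,
\[
\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)} .
\]
The right side is convex on $[0,\infty)$, and its mean under the binomial law with parameters $(n,w_j)$ is at most $1/\lambda_j+3/\lambda_j^2$. A convex function of a sample sum has no larger mean without replacement than with replacement \citep[Theorem 4]{Hoe}. Therefore
\[
\lambda_j\E\Big[\frac1{n_j}-\frac1{N_j};\,n_j\ge1\Big]\le1+\frac3{\lambda_j}-(1-r)\pi_j\le r+\frac3j+e^{-j}.
\]
Also $N_j/(N_j-1)\le1+1/j$, $\pi_j\ge1-e^{-j}$, and $\lambda_j(1-\pi_j)/\pi_j\le\lambda_j/(e^{\lambda_j}-1)\le2/j$. Altogether,
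\begin{equation}\label{eq:condvar}
n\var(\widehat Z\mid\mathcal P)\le rW(\mathbf Z)+C_1\Omega(\mathbf Z).
\end{equation}

\emph{Step 2: the optimal control.} The infimum in \eqref{eq:proj} is taken over a closed convex cone, so it is attained at some $\zeta=g(Y)$. If $\phi$ is $1$-Lipschitz and $|\varepsilon|\le1$, then $g+\varepsilon\,\phi\circ g$ is again nonincreasing. Hence $\E[(Z-\zeta)\phi(\zeta)]=0$ for all such $\phi$. This is the usual calibration property of isotonic regression, $\zeta=\E[Z\mid\zeta]$. It implies that $\zeta\ge0$ and, by Jensen's inequality, that $\E(\zeta^2-t)_+\le\E(Z^2-t)_+$ for every $t\ge0$.

Take $t=f_u(1/n)^2$, so that $t/n+\E(Z^2-t)_+=\delta$. For $a\ge1$ and any event $E$ with $\Prob(E)\le a/n$, we obtain
\begin{equation}\label{eq:small}
\E[\zeta^2;E]\le ta/n+\E(Z^2-t)_+\le a\delta .
\end{equation}
The same bound holds with $Z$ in place of $\zeta$. Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_N)$ with $\zeta_i=g(Y_i)$.

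\emph{Step 3: bounding $\Omega$.} The first $k$ strata contain at most $3qk(k+1)/2$ points. By exchangeability, $\Prob(j(1)\le k)\le3k(k+1)/n$. Using $1/j=\sum_{k\ge j}1/(k(k+1))$, then \eqref{eq:small} and $\E\zeta^2\le1$, we get
\begin{equation}\label{eq:omega}
\E\Omega(\boldsymbol\zeta)=\sum_{k\ge1}\frac{\E[\zeta_1^2;\,j(1)\le k]}{k(k+1)}\le\sum_{k\ge1}\min\Big\{3\delta,\frac1{k(k+1)}\Big\}\le4\sqrt\delta .
\end{equation}
For the last inequality, split the sum at $\lfloor\delta^{-1/2}\rfloor$. In the same way, $\E\Omega(\mathbf Z)\le4\sqrt\delta$.

\emph{Step 4: bounding $W$.} The $\zeta_i$ are nonnegative and nonincreasing along the sorted list. Let $b_j$ be their minimum in stratum $j$. For $j\ge2$, we have $V_j(\boldsymbol\zeta)\le(b_{j-1}-b_j)^2\le b_{j-1}^2-b_j^2$. Summation by parts and $jq\le N_j\le3jq$ give
\[
\sum_{j=2}^JN_jV_j(\boldsymbol\zeta)\le3q\sum_{j=2}^Jj(b_{j-1}^2-b_j^2)\le6q\sum_{j=1}^Jb_j^2\le6N\Omega(\boldsymbol\zeta).
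\]
Since also $w_1V_1(\boldsymbol\zeta)\le\Omega(\boldsymbol\zeta)$, we have $W(\boldsymbol\zeta)\le7\Omega(\boldsymbol\zeta)$. Now $\sqrt W$ is a seminorm with $W(z)\le N^{-1}\sum_iz_i^2$. By Minkowski's inequality, \eqref{eq:proj} and \eqref{eq:omega},
\[
\sqrt{\E W(\mathbf Z)}\le\sqrt{\E(Z-\zeta)^2}+\sqrt{\E W(\boldsymbol\zeta)}\le\sigma\sqrt{1-\rho(u)^2}+\sqrt{28}\,\delta^{1/4}.
\]
Insert this into \eqref{eq:total} and \eqref{eq:condvar}. As $\sigma\le1$ and $\delta\le1$,
\[
n\var\widehat Z\le\big(1-r\rho(u)^2\big)\sigma^2+C_0\delta^{1/4}.
\]
Dividing by $\sigma^2=1-M(u)^2/M(2u)$ proves \eqref{eq:finite}.

\emph{Step 5: the range of $u$.} Let $u=u_n\uparrow u_*$. Then $\sigma\to1$, so the last term of \eqref{eq:finite} tends to $0$ exactly when $\delta\to0$. For a triangular array with i.i.d.\ rows, Lindeberg's condition is necessary and sufficient for the standardised sum to converge to $\mathcal N(0,1)$. Since $\E Z\to0$ and $\sigma\to1$, this condition reads $\E[Z^2;Z>\varepsilon\sqrt n]\to0$ for all $\varepsilon>0$. It implies $\delta\to0$, because $\delta\le\varepsilon^2+\E[Z^2;Z>\varepsilon\sqrt n]$. Conversely, $f_u(1/n)^2\le n\delta$. So once $\delta\le\varepsilon^2$, the event $\{Z>\varepsilon\sqrt n\}$ is contained in $\{X<1/n\}$, and $\E[Z^2;Z>\varepsilon\sqrt n]\le\delta$. \qed

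\medskip
The two special cases stated after the theorem follow directly. Under \eqref{eq:weibull}, Lemma~\ref{lem:shape}(b) gives $\delta=\int_0^{1/(np_T(u))}\psi_{\gamma^T}^2+o(1)$. For a standard normal target, $\delta=\Prob(T>Q_T(1/n)-2u)$ and $Q_T(1/n)=\sqrt{2\log n}+o(1)$.

\subsection{Proof of Theorem~\ref{th:lower}: lower bounds for unbiased estimators}\label{sec:proof_lower}

Let $\widehat Z$ be the estimator divided by the constant $\sqrt{M(2u)}$, computed under $P$. We may assume that its variance is finite under each law considered. Let $g(y)=\E_P[Z\mid Y=y]$. This function is nonincreasing by assumption, so $\var g(Y)=\rho(u)^2\sigma^2$.

\emph{Part (i).} Put
\[
U_P=\frac1n\sum_{i=1}^n\big(Z_i-g(Y_i)\big)+\frac1N\sum_{i=1}^Ng(Y_i),\qquad\text{so that}\quad n\var U_P=\big(1-r\rho(u)^2\big)\sigma^2 .
\]
Let $k(X,Y)$ be bounded and centred, and write $\bar k(Y)=\E[k(X,Y)\mid Y]$. For small $|\varepsilon|$, the estimator is unbiased under $(1+\varepsilon k)P$. Both sides of this identity are polynomials in $\varepsilon$. Comparing their linear terms gives
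\[
\E\Big[\widehat Z\Big(\sum_{i\le n}k(X_i,Y_i)+\sum_{i>n}\bar k(Y_i)\Big)\Big]=\E[Z\,k(X,Y)].
\]
By density, this holds for all centred square-integrable $k$. Take $k=(Z-g(Y))/n+(g(Y)-\E Z)/N$. The inner bracket becomes $U_P-\E Z$, and the right side becomes $\var U_P$. Thus $\cov(\widehat Z,U_P)=\var U_P$, and
\begin{equation}\label{eq:excess}
\Delta_P(\widehat M)=\frac n{\sigma^2}\,\E_P\big[(\widehat Z-U_P)^2\big]\ge n\,\E_P\big[(\widehat Z-U_P)^2\big]\ge0 .
\end{equation}

\emph{Part (ii).} Let $u=u_n$ with $n$ large. Apply \eqref{eq:diag} with $a=1/n$ and $\beta=\chi/2$. Its left side equals $\int_0^{1/n}gf_u$, so the Cauchy--Schwarz inequality gives $\int_0^{1/n}g^2\ge\chi^2\delta_n(u_n)/4$. Hence there are $c\in(0,1)$, independent of $n$, and $b=b_n\in(0,1/n)$ with $\int_b^{1/n}g^2\ge9c^2$.

Let $\mathcal I=(b,\,b+1/(c^2n))$. This interval contains $(b,1/n)$ and lies in $(0,1)$ for large $n$. Let $\bar g$ be the average of $g$ over $\mathcal I$. Since $\|g\|\le1$, we have $0\le\bar g\le c\sqrt n$. The function $d=\frac12(g-\bar g)\one_{\mathcal I}$ has integral zero, and restricting it to $(b,1/n)$ shows that
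\[
\|d\|\ge\tfrac12(3c-c)=c .
\]

Define $P_n$ as follows. Draw $(X,Y)$ from $P$. If $Y\in\mathcal I$, then with probability $1/2$ replace $Y$ by an independent uniform point of $\mathcal I$. Finally set $(T,S)=(Q_T(X),Q_S(Y))$. The margins are unchanged. So is $C(x,y)$ for $y\le b$, and hence so is the tail copula. On $\mathcal I$, the nonincreasing function $y\mapsto\Prob(T>t\mid Y=y)$ is replaced by the midpoint between itself and its average over $\mathcal I$. It remains nonincreasing on $(0,1)$, so $P_n$ is stochastically increasing. Its regression function is $g-d$, and therefore
\[
U_P-U_{P_n}=-\frac rn\sum_{i\le n}d(Y_i)+\frac1N\sum_{i>n}d(Y_i).
\]

Let $E$ be the event that exactly one of $Y_1,\dots,Y_n$ lies in $\mathcal I$. The second sum is centred and independent of the first $n$ pairs, so
\[
n\,\E_P\big[(U_P-U_{P_n})^2;E\big]\ge r^2\|d\|^2\Big(1-\frac1{c^2n}\Big)^{n-1}.
\]
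The right side is bounded away from zero. Moreover, $P_n\ge P/2$ on $\{Y\in\mathcal I\}$, $P_n=P$ elsewhere, and the unpaired observations have the same law under both. On $E$, the law of the data under $P$ is therefore at most twice its law under $P_n$. Applying \eqref{eq:excess} to both laws gives
\[
n\,\E_P\big[(U_P-U_{P_n})^2;E\big]\le2n\,\E_P\big[(\widehat Z-U_P)^2\big]+4n\,\E_{P_n}\big[(\widehat Z-U_{P_n})^2\big]\le2\Delta_P(\widehat M^{(n)})+4\Delta_{P_n}(\widehat M^{(n)}).
\]
The last two displays prove (ii). \qed

\end{document}
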